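# The critical actuator rate for bounded trajectory tracking of surface vessels under small disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Every actuator has a finite slew rate, and the loads on a vessel may change faster than that rate. This work determines how slow the actuators of a dissipative, fully actuated surface vessel can be before no feedback law keeps the tracking error bounded. For the linearized vessel, any positive rate suffices against small disturbances. The nonlinear vessel has a positive critical rate, whatever its fixed magnitude limits. Let $B$ and $b_M$ bound the disturbance and its derivative, with $B$ small. In still water and for $b_M\ge B$, the critical rate is of order $B^2$. Sufficiently far below it, the disturbance can impose a nonzero mean velocity against every controller. For course-stable vessels, in still water or in a current they can overcome, the order is $\min\{B^2,b_M\}$. If the current is nonzero, complete preview of the disturbance does not change this order. In that case, under a nondegeneracy condition, the threshold is found exactly as $B\to0$ and $b_M/B^2\to0$. The formula shows how three unequal actuators combine through the Munk moment.

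## 1. Introduction

Uncrewed surface vessels (USVs) must follow survey lines and hold station under wind, waves, and currents. Their actuators are limited in both magnitude and rate. Before choosing a control law, a designer needs to know whether the installed actuators permit bounded tracking at all. A static force balance says nothing about the required rate, and dynamic capability is assessed in practice by time-domain simulation [1].

Many controllers accommodate such limits. Linear plants without exponentially unstable modes can be semiglobally stabilized under any positive magnitude and rate limits [2], and output regulation was studied in [3]. Backstepping with bounded controls and rates was developed in [4]. Marine designs use bounded feedback [5], input transformations [6], and anti-windup compensation [7]. Among recent feasibility results, the authors in [8] give an implicit sufficient condition under magnitude and rate limits. Explicit sufficient conditions on the magnitudes appear in [9], and the exact magnitude requirement of a scalar second-order plant is computed in [10]. Hard limitations due to actuator speed are well known for unstable plants [11]. We know of no earlier necessary condition on the rate for bounded tracking of a dissipative vessel.

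The closest work is that of Verma, Kumar, and Arya [12]. They augment the vessel with a smooth magnitude and rate saturation model and combine backstepping with a disturbance observer. They conclude global ultimate boundedness without relating the rate limits to the disturbance. However, their constraint guarantee assumes a bounded command, while their control law inverts factors that vanish at the limits. We show that no well-posed feedback can deliver this conclusion for all rate limits, and we locate the boundary. The contributions are as follows.

First, every vessel satisfying the dissipativity assumption of Section 2 has a positive critical rate $R^*$. In still water and for small $B$,
$$cB\min\{B,b_M\}\le R^*\le K\min\{B^2,b_M\}.$$
Thus $R^*$ has order $B^2$ when $b_M\ge B$. In that case the best ultimate error for slow references has order $B^2/R$ at rates $KB^2\le R\le cB$. The vessel need not be course-stable, and the CyberShip II model of [12] is covered.

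Second, suppose that the vessel is course-stable, meaning that each constant thrust produces one stable steady motion, and that it can overcome the current. Then $R^*$ has order $\min\{B^2,b_M\}$ for small $B$. In a nonzero current, the lower bound is achieved by a single periodic yaw moment that defeats every admissible input, including inputs planned with full knowledge of the future.

Third, for a course-stable vessel in a nonzero current, and under a nondegeneracy condition, the threshold as $B\to0$ and $b_M/B^2\to0$ is
$$b_M=(1+o(1))\,\max\frac{|k_1|\tau_{1dM}+|k_2|\tau_{2dM}+\tau_{3dM}}{\sqrt{1+k_1^2+k_2^2}}.$$
Here $\tau_{idM}$ are the three rate limits and $k_1,k_2$ are explicit hydrodynamic ratios. The maximum runs over the attainable straight motions that are at least as fast as the current.

The obstruction arises because the actuators turn with the hull. A disturbance that can turn the vessel before the actuators respond controls the direction of the thrust.

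Several ingredients are classical. Rate saturation is known to cause phase lag [13], and Lemma 3 turns this into an exact delay. The scale $B^2/R$ is familiar from pursuit games with an inertial pursuer [14]. Comparing two opposite disturbances is a standard way to bound worst-case errors from below; see, for example, [15]. The controllers use saturated low-gain feedback in the spirit of [16], and Theorem 4 adapts van der Corput's estimate for oscillatory integrals [17].

Section 2 formulates the problem, Section 3 proves the results, Section 4 applies them to specific vessels, and Section 5 concludes.

## 2. Problem Formulation

Let $\eta=[x,y,\psi]^\top\in\mathbb R^3$ be the position and heading, and let $\nu=[u,v,r]^\top$ be the body-fixed velocity relative to the water. The equations of motion are [12, 18]
$$\dot\eta=J(\psi)\nu+V,\qquad M\dot\nu+f(\nu)=\tau+b,\qquad f(\nu)=C(\nu)\nu+D(\nu)\nu. \tag{1}$$
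Here $J(\psi)$ is the rotation about the vertical axis and $V$ is a constant horizontal current. The model of [12] is the case $V=0$. We identify horizontal vectors with complex numbers, so that $p=x+iy$ satisfies $\dot p=e^{i\psi}(u+iv)+V$. The matrices are
$$M=\begin{bmatrix}m_{11}&0&0\\0&m_{22}&m_{23}\\0&m_{23}&m_{33}\end{bmatrix},\qquad C=\begin{bmatrix}0&0&-m_{22}v-m_{23}r\\0&0&m_{11}u\\m_{22}v+m_{23}r&-m_{11}u&0\end{bmatrix},$$
$$D=-\begin{bmatrix}X_u+X_{|u|u}|u|&0&0\\0&Y_v+Y_{|v|v}|v|+Y_{|r|v}|r|&Y_r+Y_{|v|r}|v|+Y_{|r|r}|r|\\0&N_v+N_{|v|v}|v|+N_{|r|v}|r|&N_r+N_{|v|r}|v|+N_{|r|r}|r|\end{bmatrix}.$$
Put $D_0=D(0)$. The remainder $f(\nu)-D_0\nu$ is locally Lipschitz and positively homogeneous of degree two. All quantities are expressed in fixed units, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.** $M\succ0$, $X_u,Y_v<0$, and $X_{|u|u},Y_{|v|v}\le0$. There are $P=P^\top\succ0$ and $d_0>0$ such that $\nu^\top PM^{-1}f(\nu)\ge d_0|\nu|^2$ for all $\nu$.

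Strictly dissipative damping corresponds to $P=M$.

**Assumption 2.** The reference $\eta_d=(p_d,\psi_d)$ is bounded and continuously differentiable. The disturbance belongs to the class $\mathcal D$ of Lipschitz functions with $|b|\le B$ and $|\dot b|\le b_M$, where $0<B\le1$ and $b_M>0$.

Both assumptions hold throughout. An input is *admissible* if it is Lipschitz, $\tau(0)=0$, and
$$\tau(t)\in\mathcal U=\prod_{i=1}^3[-\tau_{im},\tau_{iM}],\qquad |\dot\tau_i|\le\tau_{idM}=\gamma_iR. \tag{2}$$
The magnitude limits are positive and fixed. The fixed proportions $\gamma_i>0$ satisfy $|\gamma|=1$, so $|\dot\tau|\le R$. We write $\gamma_0=\min_i\gamma_i$.

A *controller* is any nonanticipating map from continuously differentiable state histories to admissible inputs that makes the closed loop well posed. This means that each initial state and Lipschitz disturbance give exactly one solution on every interval $[0,t]$. The controller may know the model, $V$, $B$, $b_M$, and the whole reference. It can also recover the past disturbance exactly from (1).

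A controller *holds* the vessel if, for some finite $E$,
$$\limsup_{t\to\infty}|\eta(t)-\eta_d(t)|\le E\quad\text{for every initial state and every }b\in\mathcal D. \tag{3}$$

**Problem 1.** Determine the critical rate $R^*$, the infimum of the rates $R$ at which some controller holds the vessel.

**Problem 2.** For a given rate, determine the infimum $E^*$ of the achievable bounds in (3).

Since $\eta_d$ is bounded, $R^*$ does not depend on it.

Below, $c$, $K$, and $B_0$ denote positive constants that may change between occurrences. They depend on the vessel, $\mathcal U$, and $\gamma$. From Section 3.4 onward, they may also depend on $V$ and on the parameters $w_*,\kappa$ fixed there. They never depend on $B$, $b_M$, $R$, the controller, or the initial state. Derivatives of Lipschitz functions are taken almost everywhere, and "eventually" means for all sufficiently large $t$.

## 3. Main Results

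We first describe the response to slowly varying forces. We then prove the impossibility results and construct the matching controllers. Section 3.6 combines them.

### 3.1. Steady motions

Write $w=\tau+b$ for the net force. Assumption 1 gives
$$\tfrac12\tfrac{d}{dt}\nu^\top P\nu\le-d_0|\nu|^2+K|\nu||w|,\qquad\text{so}\qquad\limsup|\nu|\le K\limsup|w|. \tag{4}$$
Hence a sufficiently large ellipsoid $\mathcal N$ is forward invariant for all forces within distance $1$ of $\mathcal U$. It is entered after a time bounded in terms of $\nu(0)$ alone. Put $\nu_M=\max_{\mathcal N}|\nu|$. Letting $\nu\to0$ along rays in Assumption 1 gives $\nu^\top PM^{-1}D_0\nu\ge d_0|\nu|^2$, so $D_0$ is invertible.

**Definition 1.** Let $\mathcal W$ be a compact convex set of forces within distance $1$ of $\mathcal U$. The vessel is *course-stable on* $\mathcal W$ if each constant $w\in\mathcal W$ has an equilibrium $\bar\nu(w)=(\bar u,\bar v,\bar r)(w)$ such that
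$$|\nu(t)-\bar\nu(w)|\le Ke^{-ct}|\nu(0)-\bar\nu(w)|\qquad(\nu(0)\in\mathcal N), \tag{5}$$
uniformly in $w$. It is *course-stable* if this holds for some $\mathcal W$ whose interior contains $\mathcal U$. The steady speed is $s(w)=|\bar u(w)+i\bar v(w)|$.

**Lemma 1.** *Every vessel is course-stable on a ball about $w=0$. If it is course-stable on $\mathcal W$, then:*

*(a) $\bar\nu(w)$ is the only solution of $f(\nu)=w$, and it is Lipschitz in $w\in\mathcal W$.*

*(b) Let $\nu(t')\in\mathcal N$ and $\varepsilon>0$. Suppose that $\bar w(t)\in\mathcal W$ and $|\dot{\bar w}|+|w-\bar w|\le\varepsilon$ for $t\ge t'$. Then $|\nu-\bar\nu(\bar w)|\le K\varepsilon$ for $t\ge t'+T_\varepsilon$, where $T_\varepsilon$ does not depend on the signals.*

*Proof.* On a small ellipsoid $\{\nu^\top P\nu\le\varrho\}$, the remainder $f-D_0\nu$ has a small Lipschitz constant. Therefore
$$(\nu-\nu')^\top PM^{-1}(f(\nu)-f(\nu'))\ge\tfrac12d_0|\nu-\nu'|^2$$
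there. For small constant $w$, (4) shows that this ellipsoid is invariant and is reached from $\mathcal N$ in bounded time. The flow is a contraction on it. Together with Gronwall's inequality on the initial interval, this gives (5).

(a) Every equilibrium lies in $\mathcal N$, so (5) gives uniqueness. Choose $T_0$ with $Ke^{-cT_0}\le\frac12$ in (5). By Gronwall's inequality, two solutions with the same initial value in $\mathcal N$, and with forces differing by at most $\varepsilon$, differ by at most $K\varepsilon$ at time $T_0$. Starting at $\bar\nu(w')$ with the forces $w$ and $w'$ gives
$$|\bar\nu(w')-\bar\nu(w)|\le K|w-w'|+\tfrac12|\bar\nu(w')-\bar\nu(w)|.$$

(b) Let $e(t)=|\nu(t)-\bar\nu(\bar w(t))|$. Comparison with the frozen force $\bar w(t)$ gives $e(t+T_0)\le\frac12e(t)+K\varepsilon$. Since $e\le2\nu_M$, iteration proves the claim. ∎

For a straight motion, $f(u,v,0)=(q_1(u),q_2(v),q_3(u,v))$, where
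$$q_1=-X_uu-X_{|u|u}|u|u,\quad q_2=-Y_vv-Y_{|v|v}|v|v,\quad q_3=(m_{22}-m_{11})uv-N_vv-N_{|v|v}|v|v.$$
The first term of $q_3$ is the Munk moment. The functions $q_1$ and $q_2$ are $C^1$ diffeomorphisms of $\mathbb R$. Define the *unbalanced yaw moment*
$$H(w)=w_3-q_3\big(q_1^{-1}(w_1),q_2^{-1}(w_2)\big).$$
It is $C^1$ and vanishes exactly at the forces that sustain a straight motion. Its gradient is $\nabla H=(-k_1,-k_2,1)$, where, with $u=q_1^{-1}(w_1)$ and $v=q_2^{-1}(w_2)$,
$$k_1=\frac{(m_{22}-m_{11})v}{-X_u-2X_{|u|u}|u|},\qquad k_2=\frac{(m_{22}-m_{11})u-N_v-2N_{|v|v}|v|}{-Y_v-2Y_{|v|v}|v|}. \tag{6}$$
The actuators can change $H$ at the rate $R\sum_i\gamma_i|\partial_iH|$, and the disturbance can change it at the rate $b_M|\nabla H|$. We therefore put
$$\mu(w)=\frac{\sum_i\gamma_i|\partial_iH(w)|}{|\nabla H(w)|}\in[\gamma_0,1]. \tag{7}$$

**Lemma 2.** *If the vessel is course-stable on $\mathcal W$, then $|\bar r|\ge c_1|H|$ on $\mathcal W$ for some $c_1>0$. Near an interior point $w_*$ with $H(w_*)=0$, we also have $|\bar r|\le K|H|$ and $\operatorname{sgn}\bar r=\varsigma\operatorname{sgn}H$ for a fixed $\varsigma\in\{-1,1\}$.*

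*Proof.* The function $H\circ f$ is locally Lipschitz and vanishes at $r=0$. Evaluating it at $\bar\nu(w)$ gives the first inequality.

For $w$ near $w_*$, the force $w-(0,0,H(w))$ lies in $\mathcal W$ and sustains a straight motion. By uniqueness, $\bar r$ vanishes there, and Lemma 1(a) gives the second inequality.

In the coordinates $(w_1,w_2,H)$, the plane $H=0$ cuts a small box about $w_*$ into two connected halves. On each half, $\bar r$ is nonzero. Since $\bar r\big(f(\bar u(w_*),\bar v(w_*),r)\big)=r$ for small $r$, both signs occur. ∎

### 3.2. Loss of position under slow actuators

Fix a controller, an initial state, and $T>0$. Put $\tau=0$ at negative times. The *shadow* is the undisturbed vessel with the same initial state, driven by the delayed input:
$$M\dot\nu_0+f(\nu_0)=\tau(t-T),\qquad\dot\psi_0=r_0. \tag{8}$$
Choose $t_0$ such that $\nu_0(t)\in\mathcal N$ for all $t\ge t_0$ and every admissible input.

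**Lemma 3.** *Let a rule determine a $C^1$ function $\tilde\nu$ on each $[0,t]$ from the shadow on $[0,t]$. Suppose that $\tilde\nu(0)=0$ and that*
$$\beta=M\dot{\tilde\nu}+f(\nu_0+\tilde\nu)-f(\nu_0)$$
*is Lipschitz. Then some disturbance produces the closed-loop velocity $\nu=\nu_0+\tilde\nu$ and satisfies*
$$|b|\le RT+|\beta|,\qquad|\dot b|\le2R+|\dot\beta|. \tag{9}$$
*Moreover, the state on $[0,t]$ determines the shadow on $[0,t+T]$.*

*Proof.* The state on $[0,t]$ determines $\tau$ on $[0,t]$, and hence the shadow on $[0,t+T]$. The rule and the kinematics then determine $\nu=\nu_0+\tilde\nu$ and $\eta$ on $[0,t+T]$. Induction defines all these signals for all time. They solve (1) with
$$b(t)=\tau(t-T)-\tau(t)+\beta(t),$$
and (9) follows from $|\dot\tau|\le R$. ∎

Thus a disturbance of amplitude $RT$ can delay the controller by $T$. The next lemma lets it also rotate and translate the resulting motion. For Lipschitz functions $\theta(t)\in\mathbb R$ and $\xi(t)\in\mathbb C$ vanishing on $[0,t_0]$, define $\eta^\sharp=(p^\sharp,\psi_0+\theta)$, where
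$$p^\sharp(t)=p(0)+Vt+\xi(t)+\int_0^te^{i(\psi_0+\theta)}(u_0+iv_0)\,dt'. \tag{10}$$

**Lemma 4.** *There is a constant $\delta_0>0$ with the following property. If $|\dot\theta|+|\dot\xi|\le\delta\le\delta_0$, then $\tilde\nu$ can be chosen, nonanticipatively in the shadow, $\theta$, and $\xi$, so that*
$$|\beta|+|\dot\beta|+|\eta-\eta^\sharp|\le K\delta.$$

*Proof.* Use the variables $e_1=\eta-\eta^\sharp$, $e_2=J(\psi)\tilde\nu$, and $e_3=J(\psi)M^{-1}\beta$. Set them to zero on $[0,t_0]$, and afterward let them solve
$$\begin{aligned}\dot e_1&=e_2+[J(\psi)-J(\psi_0+\theta)]\nu_0-(\dot\xi,\dot\theta),\\ \dot e_2&=e_3+(r_0+\tilde r)J'(\psi)\tilde\nu-J(\psi)M^{-1}[f(\nu_0+\tilde\nu)-f(\nu_0)],\\ \dot e_3&=-k^3e_1-3k^2e_2-3ke_3.\end{aligned}$$
The first two equations restate the kinematics and the definition of $\beta$. The third is our choice.

While $|e_2|\le1$, the vector $e=(e_1,e_2/k,e_3/k^2)$ satisfies $\dot e=kA_0e+\Delta$. Here $A_0$ is a fixed Hurwitz matrix and $|\Delta|\le K|e|+\delta$, with $K$ independent of $k$. For a fixed, sufficiently large $k$, a quadratic Lyapunov function for $A_0$ gives $|e|\le K\delta$. If $\delta_0$ is small, $|e_2|$ therefore never reaches $1$. The bounds on $\beta=MJ(\psi)^\top e_3$ and its derivative follow. ∎

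**Theorem 1.** *There is $c>0$ such that the following statements hold for every controller and initial state, with $m=\min\{B,b_M\}$.*

*(a) Suppose that $R\le cBm$. For every $\omega\in\mathbb C$ with $|\omega|\le cm$, some $b\in\mathcal D$ gives*
$$\lim_{t\to\infty}p(t)/t=V+\omega.$$

*(b) If the vessel is course-stable, the same conclusion holds whenever $R\le c\min\{B^2,b_M\}$.*

*(c) If $R\le cm$, then for every reference some $b\in\mathcal D$ gives $\limsup|p-p_d|\ge cBm/R$.*

*Proof.* Choose a constant $c_2>0$ so small that Lemma 4, with $\delta=c_2m$, gives $|\beta|\le B/2$ and $|\dot\beta|\le b_M/2$. In each part, $t_j=t_0+jh$ and $\sigma_j\in\{-1,1\}$.

(a) Take $h=\pi/\delta$ and $T=2h$. On $[t_j,t_{j+1}]$, set $\dot\theta=\sigma_j\delta/2$ and $\dot\xi=\omega$. For small $c$ we have $|\omega|\le\delta/2$, $RT\le B/2$, and $2R\le b_M/2$. By (9), every sign sequence gives a disturbance in $\mathcal D$.

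Choose the signs independently with equal probabilities, and put
$$Z_j=\int_{t_{j+1}}^{t_{j+2}}e^{i(\psi_0+\theta)}(u_0+iv_0)\,dt.$$
Since $t_{j+2}=t_j+T$, the shadow in this integral depends only on $\sigma_0,\dots,\sigma_{j-1}$. Thus $Z_j$ is a function of $\sigma_0,\dots,\sigma_{j+1}$.

Reversing $\sigma_j$ changes $\theta$ by $\pm\pi$ throughout $[t_{j+1},t_{j+2}]$ and leaves the shadow there unchanged. It therefore reverses $Z_j$, so
$$\mathbb E[Z_j\mid\sigma_0,\dots,\sigma_{j-1}]=0,\qquad|Z_j|\le h\nu_M.$$
The even and odd subsequences are thus bounded martingale differences. Azuma's inequality [19] and the Borel–Cantelli lemma give $n^{-1}\sum_{j<n}Z_j\to0$ almost surely. Fix one sign sequence with this property. Then (10) gives $p^\sharp(t)/t\to V+\omega$, and $p-p^\sharp$ is bounded.

(b) Put $h=\Lambda/\sqrt{\min\{B^2,b_M\}}$ with $\Lambda\ge1$, and $T=2h$. By Lemma 1(b) and (8), we may enlarge $t_0$, independently of the input, so that $|\dot\nu_0|\le KR$ for $t\ge t_0$. Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In place of Lemma 4, take
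$$\theta=\frac\pi2\sum_{j\ge0}\sigma_j\chi\Big(\frac{t-t_j}h\Big),\qquad\dot\xi=\omega\chi(t-t_0),\qquad\tilde u+i\tilde v=e^{-i(\psi_0+\theta)}\dot\xi,\qquad\tilde r=\dot\theta.$$
Then $\eta=\eta^\sharp$ exactly. Since $r_0$ and $\dot r_0$ are bounded,
$$|\tilde\nu|\le K(h^{-1}+|\omega|),\qquad|\dot{\tilde\nu}|+|\ddot{\tilde\nu}|\le K(h^{-2}+|\omega|).$$
The local Lipschitz property of $f$ and (9) now give
$$|b|\le2Rh+K(h^{-1}+|\omega|),\qquad|\dot b|\le K(R+h^{-2}+|\omega|).$$
Choosing first $\Lambda$ large and then $c$ small ensures $b\in\mathcal D$. The probabilistic argument of (a) applies unchanged.

(c) Take $\theta=0$, $T=h=B/(2R)$, and $\dot\xi=\sigma_j\delta$ on $[t_j,t_{j+1}]$. Lemma 4 and (9) again give $b\in\mathcal D$. The shadow up to $t_{j+1}$ does not depend on $\sigma_j$. The two choices of $\sigma_j$ therefore give values of $p^\sharp(t_{j+1})$ that are $2\delta T$ apart. Recursively choose the one farther from $p_d(t_{j+1})$. Since $T\ge1/(2c)$, a small $c$ gives
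$$|p(t_{j+1})-p_d(t_{j+1})|\ge\delta T-K\delta\ge\frac{\delta T}2=\frac{c_2Bm}{4R}.\qquad∎$$

### 3.3. A tracking controller with the optimal order of error

Write $\operatorname{sat}(z)=z/\max\{1,|z|\}$. Consider the control law
$$z=\eta-\eta_d+J(\psi)D_0^{-1}M\nu,\qquad\dot\tau=-\lambda\big[\tau+aD_0J(\psi)^\top\operatorname{sat}(z/\ell)\big],\qquad\tau(0)=0, \tag{11}$$
with parameters
$$a=8(1+\|D_0^{-1}\|)B,\qquad\lambda=\frac{\gamma_0R}{2a\|D_0\|},\qquad\ell=\frac{16a}\lambda.$$

**Theorem 2.** *There are $B_0,K>0$ with the following property. If $|V|+\sup|\dot\eta_d|\le B\le B_0$ and $R\ge KB^2$, then (11) is admissible, and*
$$\limsup_{t\to\infty}|\eta-\eta_d|\le K(B^2/R+B)$$
*for every initial state and every continuous disturbance with $|b|\le B$.*

*Proof.* Put $\alpha=D_0^{-1}\tau$. Equation (11) gives $|\alpha|\le a$. Hence $\tau\in\mathcal U$ for small $B_0$, and $|\dot\tau|\le2\lambda a\|D_0\|=\gamma_0R$. Differentiating $z$ gives
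$$\dot z=J\alpha+\Delta,\qquad\Delta=V-\dot\eta_d+JD_0^{-1}\big(b+D_0\nu-f(\nu)\big)+\dot JD_0^{-1}M\nu.$$
By (4), eventually $|\nu|\le Ka$. For small $B_0$ it follows that $|\Delta|\le a/8+Ka^2\le a/4$ and $|\dot z|\le2a$.

The variable $z_2=J\alpha+a\operatorname{sat}(z/\ell)$ then satisfies
$$|\dot z_2+\lambda z_2|\le|\dot J\alpha|+a|\dot z|/\ell\le Ka^2+\lambda a/8.$$
Because $\lambda a$ is a fixed multiple of $R$, the condition $R\ge KB^2$ makes the right side at most $\lambda a/4$. Eventually $|z_2|\le a/2$, and so
$$|\dot z+a\operatorname{sat}(z/\ell)|\le3a/4.$$
Thus $|z|$ decreases at a rate of at least $a/4$ whenever $|z|\ge\ell$. Finally, $\limsup|\eta-\eta_d|\le\ell+Ka$. ∎

The condition $R\ge KB^2$ was used only to dominate $\dot J\alpha$. For the linearized vessel, with $J=I$ and $f=D_0\nu$, the same proof works for every $R>0$. Theorem 1 shows that the restriction caused by the rotating hull is unavoidable.

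### 3.4. Holding the vessel by steering

The next controller keeps the vessel near a straight motion and uses all three rate limits to regulate the single quantity $H$.

**Theorem 3.** *Let $w_*\in\operatorname{int}\mathcal U$ satisfy $H(w_*)=0$ and $s(w_*)>|V|$. Suppose that the vessel is course-stable on a ball about $w_*$. For each $\kappa\in(0,1]$ there are $B_0,K_*>0$ such that some controller holds the vessel whenever $B\le B_0$ and*
$$R\ge\min\Big\{\frac{(1+\kappa)b_M}{\mu(w_*)},\ K_*B^2\Big\}. \tag{12}$$

*Proof.* We may assume equality in (12). Call the case *slow* if the first term is the smaller one, and *fast* otherwise. In the slow case, $b_M\le R$. We fix $K_*$ first and $B_0\le1/K_*$ afterward, so that $R\le B$. The other constants in the proof do not depend on these two.

*Step 1: Control of $H$.* In the fast case, put $\hat b=0$. In the slow case, use the disturbance observer of [12, 20] with unit gain:
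$$\hat b=\zeta+M\nu,\qquad\dot\zeta=f(\nu)-\tau-\hat b,\qquad\hat b(0)=0.$$
It satisfies $\dot{\hat b}=b-\hat b$. Hence $|\hat b|\le B$ and $\limsup|\dot{\hat b}|=\limsup|b-\hat b|\le b_M$.

Let $\hat\gamma_i=\gamma_i\operatorname{sgn}\partial_iH(w_*)$, so that $\nabla H(w_*)\cdot\hat\gamma>0$. The implicit function theorem gives a $C^1$ function $A$ with $A(0,0)=0$ and
$$H\big(w_*+A(\hat b,Q)\hat\gamma+\hat b\big)=Q.$$
At the origin, $|\partial_{\hat b}A|=1/\mu(w_*)$. On a fixed neighborhood of the origin,
$$|\partial_{\hat b}A|\le(1+\kappa/2)/\mu(w_*),\qquad|\partial_QA|\le K_1.$$
Apply the input
$$\tau^c=w_*+A(\hat b,Q)\hat\gamma,\qquad\dot\tau_i=\gamma_iR\operatorname{sat}\Big(\frac{\tau_i^c-\tau_i}{\gamma_iR}\Big),\qquad\tau(0)=0. \tag{13}$$
To define (13) for all state histories, project $\hat b$ onto the ball of radius $B$. This changes nothing when $b\in\mathcal D$.

The signal $Q$ of Step 2 will satisfy $|Q|\le KB$ and $|\dot Q|\le\kappa R/(8K_1)$. For small $B_0$ we then have $\tau^c\in\mathcal U$, so (13) is admissible. In both cases,
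$$\limsup|\dot A|\le\frac{1+\kappa/2}{1+\kappa}R+\frac{\kappa R}8\le\Big(1-\frac\kappa8\Big)R.$$
The limiter in (13) therefore catches up, and eventually $|\tau-\tau^c|\le R$. Lemma 1(b), applied with $\bar w=\tau^c+\hat b$, shows that eventually
$$H(\bar w)=Q,\qquad|\nu-\bar\nu(\bar w)|\le\delta,\qquad\delta=\begin{cases}K_2R&\text{(slow case)},\\K_2B&\text{(fast case)}.\end{cases} \tag{14}$$
Here $K_2$ depends only on the constant in that lemma.

*Step 2: Control of the heading.* Put $s_*=s(w_*)$, $g=s_*-|V|$, and
$$\ell=\frac g{4s_*},\qquad a=\frac{4\delta}{c_1},\qquad\lambda=\frac{\kappa R}{16K_1a},$$
with $c_1$ and $\varsigma$ as in Lemma 2. Divide time into legs of length $T_2$, and keep a command $\psi_c\in[-\pi,\pi]$ constant on each leg. Define
$$z_3=\varsigma Q+a\operatorname{sat}\Big(\frac{\psi-\psi_c}\ell\Big),\qquad\dot Q=-\varsigma\lambda z_3,\qquad Q(0)=0.$$
Then $|Q|\le a$, $|z_3|\le2a$, and $|\dot Q|\le2\lambda a$, as Step 1 requires.

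Consider the legs on which (14) holds and $\nu\in\mathcal N$. Lemma 2 gives $|\dot\psi|\le K\delta$. We need $K\delta\le\lambda\ell/4$, which amounts to $\delta^2\le cR$. In the fast case this holds for large $K_*$, and in the slow case it holds for small $B_0$. Within each leg we then have $|\dot z_3+\lambda z_3|\le\lambda a/4$.

After the first $T'=\lambda^{-1}\ln8$ units of time in a leg, $|z_3|\le a/2$. During this transient, $\psi$ changes by less than $\ell$. After it, $\psi-\psi_c\ge\ell$ implies $\varsigma Q\le-a/2$, and hence
$$\dot\psi\le-c_1a/2+\delta=-\delta.$$
The opposite case is symmetric. Set
$$T_1=T'+(2\pi+\ell)/\delta,\qquad T_2=8\nu_MT_1/g\ge8T_1.$$
At the end of a leg, either $|\psi-\psi_c|\le\ell$, or $|\psi|$ has decreased by at least $7(2\pi+\ell)$. After finitely many legs, a leg therefore starts with $|\psi|\le\pi+\ell$. On that leg, and by induction on every later one, $|\psi-\psi_c|\le\ell$ except during the first $T_1$ units of time. In particular, $\psi$ has a uniform ultimate bound.

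*Step 3: Control of the position.* Let $p_j$ be the position at the start of leg $j$. Put $n_j=p_j/|p_j|$, with $n_j=1$ if $p_j=0$. Choose $\psi_c$ so that
$$e^{i\psi_c}\big(\bar u(w_*)+i\bar v(w_*)\big)=-s_*n_j.$$
For small $B_0$, (14) gives $|\nu-\bar\nu(w_*)|\le KB\le g/4$. When $|\psi-\psi_c|\le\ell$, the velocity through the water thus differs from $-s_*n_j$ by at most $g/2$. On all sufficiently late legs,
$$|p_{j+1}-p_j+s_*T_2n_j|\le(|V|+g/2)T_2+2\nu_MT_1=(s_*-g/4)T_2.$$
If $|p_j|\ge s_*T_2$, then $|p_{j+1}|\le|p_j|-gT_2/4$. Otherwise, $|p_{j+1}|\le2s_*T_2$. Since the speed is bounded, (3) follows. ∎

### 3.5. Loss of position in a current

For a course-stable vessel, define
$$\mathcal S=\{w\in\mathcal U:H(w)=0,\ s(w)\ge|V|\},\qquad\mu^*=\max_{\mathcal S}\mu,\qquad\mu^\dagger=\max_{\mathcal S}\mu|\nabla H|.$$
The set $\mathcal S$ describes the attainable straight motions that are at least as fast as the current.

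**Theorem 4.** *Let the vessel be course-stable, with $V\ne0$ and $\mathcal S\ne\emptyset$. For each $\kappa\in(0,1]$ there are $B_0,c>0$ such that the following statements hold when $B\le B_0$ and $R\le cB^2$.*

*(a) If $b_M\ge(1+\kappa)\mu^*R$, then for every controller and initial state some $b\in\mathcal D$ gives*
$$\limsup_{t\to\infty}|p(t)/t-V|<|V|. \tag{15}$$
*In particular, $|p(t)|$ grows linearly.*

*(b) If $b_M\ge(1+\kappa)\mu^\dagger R$, then one periodic yaw moment $b=(0,0,b_3)\in\mathcal D$ gives (15) for every initial state and every admissible input.*

*Proof.* In (a), put $\bar\mu=\mu^*$ and $n(w)=\nabla H(w)/|\nabla H(w)|$. In (b), put $\bar\mu=\mu^\dagger$ and $n(w)=(0,0,1)$. In both cases,
$$\Gamma(w)=(1+\kappa)\bar\mu\,\nabla H(w)\cdot n(w)-\sum_i\gamma_i|\partial_iH(w)|$$
is positive on $\mathcal S$. The continuous function $\max\{|V|-s,|H|,\Gamma\}$ is therefore positive on $\mathcal U$. Choose $\varepsilon_0\in(0,|V|/2)$ such that it is at least $2\varepsilon_0$ there.

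*Step 1: The disturbance.* Let $L=(1+\kappa)\bar\mu R$, $T=B/L$, and $t_j=2jT$. On the cycle $[t_j,t_{j+1}]$, define
$$b(t)=L\min\{t-t_j,\ t_{j+1}-t\}\,n(\tau(t_j)).$$
Then $b\in\mathcal D$. In (b), this is a fixed triangular wave.

During a cycle, $|\dot w|\le KR$ and $|w-\tau(t_j)|\le KB$. The functions $s$, $H$, and $\nabla H$ are uniformly continuous on $\mathcal W$. For small $B_0$, it follows that $w\in\mathcal W$ and that each cycle has at least one of these properties:

1. $s(w)\le|V|-\varepsilon_0$ throughout.
2. $|H(w)|\ge\varepsilon_0$ throughout.
3. $\frac d{dt}H(w)\ge\varepsilon_0R$ on the first half, and $\frac d{dt}H(w)\le-\varepsilon_0R$ on the second half.

The third property arises when $\Gamma(\tau(t_j))\ge2\varepsilon_0$. Indeed, $\pm\nabla H(\tau(t_j))\cdot\dot w\ge R\,\Gamma(\tau(t_j))$ on the respective halves. Replacing the frozen gradient by $\nabla H(w)$ costs at most $\varepsilon_0R$.

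*Step 2: Removing the circular part of the motion.* For $0<\varrho\le1$, define the bounded function
$$\Psi=e^{i\psi}\frac{\bar a}{\varrho-i\bar r},\qquad\bar a=\bar u+i\bar v,$$
where the steady quantities are evaluated at $w(t)$. When $\varrho\ll|\bar r|$, the point $p+\Psi$ is close to the center of the turning circle. Direct differentiation gives
$$\dot p+\dot\Psi-V=\varrho\Psi+e^{i\psi}(u+iv-\bar a)+i(r-\bar r)\Psi+e^{i\psi}\frac d{dt}\frac{\bar a}{\varrho-i\bar r}.$$
By Lemma 1, the last three terms are eventually bounded by $KR/\varrho^2$. By Lemma 2,
$$\varrho|\Psi|\le s(w)\min\{1,\ K\varrho/|H(w)|\}.$$

*Step 3: Averaging.* Let $0<\varepsilon<\min\{1,\varepsilon_0\}$, and take $\varrho=\varepsilon^2B$ and $c=\varepsilon^5$. Then $KR/\varrho^2\le K\varepsilon$. Also, $\varrho|\Psi|\le K\varepsilon$ wherever $|H(w)|>\varepsilon B$.

On a cycle of type 2, the inequality $|H(w)|>\varepsilon B$ holds throughout. On each half of a cycle of type 3, it fails for a time of at most $2\varepsilon B/(\varepsilon_0R)\le K\varepsilon T$. The mean of $\varrho|\Psi|$ over such cycles is therefore at most $K\varepsilon$. Over a cycle of type 1, the mean is at most $|V|-\varepsilon_0$.

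Integrating and using the boundedness of $\Psi$ gives
$$\limsup_{t\to\infty}|p(t)/t-V|\le\max\{|V|-\varepsilon_0,\ K\varepsilon\}+K\varepsilon.$$
The constant $K$ does not depend on $\varepsilon$, so a small $\varepsilon$ proves (15). ∎

### 3.6. The critical rate

Let $\mathcal S^\circ=\{w\in\operatorname{int}\mathcal U:H(w)=0,\ s(w)>|V|\}$. Saying that the vessel can overcome the current means $\mathcal S^\circ\ne\emptyset$. This always holds when $V=0$.

**Theorem 5.** *There are $B_0,c,K>0$ such that the following statements hold for $B\le B_0$ and every $b_M>0$.*

*(a) If $V=0$, then*
$$cB\min\{B,b_M\}\le R^*\le K\min\{B^2,b_M\}.$$

*(b) If $V=0$, $\sup|\dot\eta_d|\le B\le b_M$, and $KB^2\le R\le cB$, then*
$$cB^2/R\le E^*\le KB^2/R.$$

*(c) If the vessel is course-stable and $\mathcal S^\circ\ne\emptyset$, then*
$$c\min\{B^2,b_M\}\le R^*\le K\min\{B^2,b_M\}.$$
*When $V\ne0$, these bounds remain valid if the input may depend on the entire future disturbance.*

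*(d) In the setting of (c), suppose that $V\ne0$ and $\sup_{\mathcal S^\circ}\mu=\mu^*$. Then*
$$\frac{\mu^*R^*}{b_M}\to1\qquad\text{as }B\to0\text{ and }b_M/B^2\to0.$$

The nondegeneracy condition in (d) holds whenever $\mathcal S^\circ$ is dense in $\mathcal S$. By (2), (6), and (7), part (d) is the formula stated in the introduction.

*Proof.* (a) Theorem 1(a), with $\omega\ne0$, gives the lower bound. For the upper bound, apply Theorem 3 at $w_*=f(u_*,0,0)$ for a fixed small $u_*\ne0$. Lemma 1 supplies course stability near this force.

(b) Combine Theorem 1(c) and Theorem 2, noting that $B\le B^2/R$.

(c) Apply Theorem 1(b) with $V+\omega\ne0$, and Theorem 3 at a point of $\mathcal S^\circ$. With preview, the lower bound follows from Theorem 4(b), and the upper bound remains valid.

(d) Given $\kappa\in(0,1]$, choose $w_*\in\mathcal S^\circ$ with $\mu(w_*)\ge\mu^*/(1+\kappa)$. For small $B$, Theorem 3 gives $R^*\le(1+\kappa)^2b_M/\mu^*$. If $b_M/B^2$ is also small, Theorem 4(a) applies at $R=b_M/((1+\kappa)\mu^*)$, so $R^*$ is at least this value. Since $\kappa$ is arbitrary, the limit follows. ∎

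## 4. Illustrative Examples

### 4.1. CyberShip II

The sway–yaw damping tabulated in [12] for CyberShip II [21] is not positive definite, so $P=M$ is unavailable. Assumption 1 nevertheless holds. We use the values in [12, Table 1], leaving out $X_{uuu}$, which does not appear in the damping matrix used there.

The Coriolis forces preserve both $\nu^\top M\nu$ and the squared linear momentum. Define $P$ by
$$\nu^\top P\nu=\nu^\top M\nu-\frac{0.8}{m_{22}}\big[(m_{11}u)^2+(m_{22}v+m_{23}r)^2\big].$$
With $m_{11}=25.8$, $m_{22}=33.8$, $m_{23}=1.0948$, and $m_{33}=1.76$, this form is positive definite. The Coriolis terms cancel in $\nu^\top PM^{-1}f(\nu)$. Substituting the damping coefficients and rounding conservatively gives
$$\begin{aligned}\nu^\top PM^{-1}f(\nu)\ge{}&0.27u^2+\big(0.4v^2-1.37|vr|+1.71r^2\big)\\&+\big(7.29|v|^3-4.58v^2|r|-0.65|v|r^2+0.66|r|^3\big).\end{aligned}$$
The first bracket is positive definite. The second is nonnegative because
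$$v^2|r|\le\tfrac43|v|^3+\tfrac1{12}|r|^3,\qquad|v|r^2\le\tfrac43|v|^3+\tfrac13|r|^3.$$
Theorem 5(a) and (b) therefore apply to this vessel with any fixed magnitude limits. In still water and for fixed $b_M$, its critical rate has order $B^2$ as $B\to0$.

### 4.2. A hull without Munk moment

Let $m_{11}=m_{22}$ and $m_{23}=0$. Suppose that the damping is diagonal and strictly dissipative, with each entry depending only on its own velocity.

Under a constant force, the yaw equation is decoupled and converges exponentially. The surge–sway damping is strongly monotone and the Coriolis term is skew-symmetric, so the equilibrium is unique. The surge–sway error $e$ satisfies
$$\tfrac d{dt}|e|^2\le-c|e|^2+K|r-\bar r||e|.$$
The vessel is thus course-stable for all magnitude limits.

Here $H=w_3$ and $\mu\equiv\mu^*=\mu^\dagger=\gamma_3$. In any nonzero current that the vessel can overcome, the limiting threshold of Theorem 5(d) is
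$$\tau_{3dM}=b_M.$$
By Theorem 4(b), complete preview gives the same threshold. It is also unchanged if the thrust limits are increased, or the surge and sway actuators are made faster, by any fixed factor.

### 4.3. Unequal actuators

By Lemma 1, every hull is course-stable when its magnitude limits are small enough. If $m_{11}\ne m_{22}$, the ratios in (6) are generally nonzero. The surge and sway actuators then contribute $|k_1|\tau_{1dM}+|k_2|\tau_{2dM}$ to the available rate of change of the yaw moment. A fast sway thruster can thus make up for a slow yaw actuator. Theorem 5(d) gives the exact trade-off for small, slowly varying disturbances in a current, and the asymmetric magnitude limits enter through $\mathcal S$.

## 5. Conclusions

This work showed that rate limits alone can make bounded tracking of a dissipative surface vessel impossible. For small disturbances in still water with $b_M\ge B$, it determined the order of the critical rate. It also found the order of the best error for slow references at rates between the orders $B^2$ and $B$. For course-stable vessels, the order of the critical rate was determined for every $b_M$. In a nonzero current and under a nondegeneracy condition, the exact threshold was obtained for small, slowly varying disturbances.

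Two questions remain open. For vessels that are not course-stable, the bounds in Theorem 5(a) do not match uniformly when $b_M\ll B$. The exact constant is also unknown when $b_M$ is comparable to or larger than $B^2$.
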